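# The exact complexity of bounded-time verification for branching real-time hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** HCMTL\* is a branching-time logic for hyperproperties of timed automata. Deka, Zhang, Chadha and Viswanathan proved that its verification problem is decidable when time is restricted to $[0,N)$, and left the exact complexity open. We determine it for integer $N$, in both the interval-based and the point-based semantics. The relevant parameter is the *depth* of a sentence, which counts nested blocks of path quantifiers, where an intervening modality may start a new block. At depth $k\ge1$ the problem is $k$-EXPSPACE-complete if $N$ is binary, and $(k-1)$-EXPSPACE-complete if $N$ is unary or fixed. With unbounded depth it is TOWER-complete, even when all path quantifiers are existential. For $k\ge2$ we also characterize the dependence on $N$ alone. The sets of horizons at which a fixed automaton satisfies a fixed sentence of depth at most $k$ are exactly the sets decidable in space $(k-1)$-fold exponential in $O(N)$.

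## I. Introduction

Many security requirements compare several executions of a system. Such requirements are called hyperproperties [5], and for untimed systems they can be written in HyperLTL and HyperCTL\* [4]. Requirements about timing leaks or deadlines need a timed model, usually a timed automaton [1], and a logic with metric constraints. Ho, Zhou and Jones [9] studied the linear-time logic HyperMITL. Deka, Zhang, Chadha and Viswanathan [6] introduced HCMTL\*, in which one quantified execution may branch from another.

Verification is undecidable for both logics over unbounded time. The main theorem of [6] is that HCMTL\* verification becomes decidable over a bounded domain $[0,N)$. Its proof goes through monadic second-order logic and yields a non-elementary algorithm. The authors ask for the exact complexity, and for its dependence on alternation depth.

**Our contributions.** We answer both questions, for integer horizons and for both semantics of [6]. We use a notion of depth that takes modalities into account, as is done for untimed logics in [3], [4]. A prenex sentence with $k$ quantifier blocks has depth $k$. The problem is complete for the following classes.

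| | $N$ fixed or unary | $N$ binary |
|---|---|---|
| depth at most $k$, for $k\ge1$ | $(k-1)$-EXPSPACE | $k$-EXPSPACE |
| unbounded depth | TOWER | TOWER |

**Upper bounds.** Each level of depth costs one exponential, however many metric modalities separate it from the next level. In particular, all seven security examples of [6] can be checked in 2-EXPSPACE, and three of them in EXPSPACE.

**Lower bounds.** For $k\ge2$, hardness holds for a fixed automaton and for sentences with no metric constraints and no universal path quantifiers. Counting switches between $\exists$ and $\forall$ therefore gives no elementary bound. In the interval-based semantics the same lower bounds hold for prenex sentences, which settles the complexity of HyperMITL with $k\ge2$ quantifier blocks.

**The role of the horizon.** For $k\ge2$ we identify exactly which sets of horizons are defined by a fixed automaton and a fixed sentence of depth at most $k$. As a result, the problem can be $k$-EXPSPACE-complete when the binary number $N$ is the only input.

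**Organization.** Section II recalls the logic and defines depth, and Section III gives examples. Section IV states the theorems for the interval-based semantics and proves the upper bounds. Section V proves the lower bounds. Section VI treats the point-based semantics. Sections VII and VIII discuss earlier work and open questions.

## II. The logic HCMTL\* and its depth hierarchy

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(\mathrm{poly}(n))$, so 0-EXPSPACE is PSPACE. Hardness for these classes is under polynomial-time reductions. TOWER consists of the problems decidable in time, or equivalently space, $\exp_{e(n)}(1)$ for an elementary function $e$. Hardness for TOWER is under elementary reductions [12].

The horizon $N$ is a positive integer. Constants in automata and formulas are natural numbers written in binary, and intervals may be unbounded.

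### A. Syntax

Formulas are generated by
$$\varphi::=p_\pi\mid\neg p_\pi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid F_I\varphi\mid G_I\varphi\mid\varphi\,U_I\,\varphi\mid\exists\pi\,\varphi\mid\forall\pi\,\varphi ,$$
where $p$ is a proposition, $\pi$ a path variable and $I$ an interval. A *sentence* has no free variables, and all its modalities lie under a quantifier. A modality is *untimed* if $I=[0,\infty)$, and we then omit $I$. HyperMITL consists of the prenex sentences without singular intervals.

**Depth.** Let $\Theta_0$ be the set of quantifier-free formulas. For $k\ge1$, define three classes.

- $\Sigma_k$ is the closure of $\Theta_{k-1}$ under $\wedge$, $\vee$, $\exists\pi$, $F_I$, and the operations $\varphi\mapsto\psi\,U_I\,\varphi$ with $\psi\in\Theta_{k-1}$.
- $\Pi_k$ is the closure of $\Theta_{k-1}$ under $\wedge$, $\vee$, $\forall\pi$ and $G_I$.
- $\Theta_k$ is the closure of $\Sigma_k\cup\Pi_k$ under $\wedge$, $\vee$ and all modalities.

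The *depth* of $\varphi$ is the least $k$ with $\varphi\in\Theta_k$. It can be computed bottom-up, and it is at most the nesting depth of path quantifiers.

### B. Timed automata

A timed automaton $\mathcal A$ has finitely many clocks and locations. Each location has a set of propositions and an invariant, and may be initial or final. Each edge has a source, a target, a guard and a set of clocks that it resets. Guards and invariants are conjunctions of *clock constraints*. A clock constraint is a positive Boolean combination of comparisons of one clock with constants.

An *execution* is a finite sequence $\rho=(v_1,I_1),e_1,\dots,e_{n-1},(v_n,I_n)$. The nonempty intervals $I_i$ partition, in order, an initial segment $|\rho|$ of the nonnegative reals. The location $v_1$ is initial. The edge $e_i$ leads from $v_i$ to $v_{i+1}$ and is taken at the common endpoint of $I_i$ and $I_{i+1}$. Clocks start at 0 and grow at rate 1. The guard of $e_i$ must hold before its resets, and the invariant of $v_i$ must hold throughout $I_i$.

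The execution is *accepting* if $v_n$ is final. For $t\in I_i$, the prefix $\rho|_t$ ends with $(v_i,I_i\cap[0,t])$.

### C. Semantics

We use the bounded-time semantics of [6]. Times range over $[0,N)$, and path variables range over accepting executions with $|\rho|\subseteq[0,N)$. At time $t$:

- $p_\pi$ holds if $t\in|\pi|$ and the current location of $\pi$ carries $p$. The literal $\neg p_\pi$ holds if $t\in|\pi|$ and the location does not carry $p$. Both fail after $\pi$ ends.
- $F_I\varphi$ and $G_I\varphi$ require $\varphi$ at some, respectively every, $t'\in(t,N)$ with $t'-t\in I$.
- $\varphi\,U_I\,\psi$ requires $\psi$ at some such $t'$, and $\varphi$ throughout $(t,t')$.
- Let $\dagger$ be the most recently quantified execution. A quantifier ranges over the $\rho$ with $\rho|_t=\dagger|_t$, and its range is empty if $t\notin|\dagger|$. An outermost quantifier is evaluated at time 0 and ranges over all executions.

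We write $\mathcal A\models^N\varphi$ if the sentence $\varphi$ holds at time 0. *Bounded-time verification* is the problem of deciding this, given $\mathcal A$, $\varphi$ and $N$. The *horizon set* of $(\mathcal A,\varphi)$ is $\{N\ge1:\mathcal A\models^N\varphi\}$.

## III. Examples

We classify the specifications of [6, Section III]. Below, $\theta$ and $\theta'$ are quantifier-free.

**Depth one.** Absence of timing leaks has the form $\forall\pi_1\forall\pi_2\,\theta$. The timing vulnerability of secure multi-execution has the form $\exists\pi_1\exists\pi_2\,\theta$. The requirements on timed commitment follow the pattern $\forall\pi_1G_I(\theta\vee\forall\pi_2\,\theta')$. They are branching properties, but they lie in $\Pi_1$.

**Depth two.** Opacity has the form $\forall\pi_1\exists\pi_2\,\theta$. Contract signing and fair reward have the form $\forall\pi_1G_I(\theta\vee\exists\pi_2\,\theta')$. Unlinkability has the form $\forall\pi_1(\theta\vee G\,\forall\pi_2\exists\pi_3\,\theta')$. All four lie in $\Pi_2$.

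**Depth without alternation.** The sentence $\exists\pi_1G\,\exists\pi_2G\,\exists\pi_3\,\theta$ has depth three. Replacing each $G$ by $F$ lowers the depth to one.

## IV. Verifying HCMTL\*

This section and the next use the interval-based semantics. Our results are as follows.

**Theorem 1.** *Let $k\ge1$. Bounded-time verification for sentences of depth at most $k$ is $k$-EXPSPACE-complete when $N$ is binary. It is $(k-1)$-EXPSPACE-complete when $N$ is unary, and also for each fixed $N\ge1$. With no bound on the depth, it is TOWER-complete in all three cases.*

**Theorem 2.** *For each $k\ge2$, the depth-$k$ lower bounds of Theorem 1 hold for a fixed automaton with three clocks and for sentences with only untimed modalities. One may in addition impose any one of the following restrictions:*

*(a) all path quantifiers are existential;*

*(b) all path quantifiers are universal;*

*(c) the sentence is prenex, with at most $k$ quantifier blocks.*

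*With $k$ unbounded and the automaton part of the input, each of these three fragments is TOWER-hard, already for $N=1$.*

**Theorem 3.** *Let $k\ge2$. A set $S$ of positive integers is the horizon set of an automaton and a sentence of depth at most $k$ if and only if $N\in S$ is decidable in space $\exp_{k-1}(O(N))$. In particular, some such horizon set, written in binary, is $k$-EXPSPACE-complete.*

The upper bounds are proved in three steps.

1. We define a hierarchy of constraints on flows and compile it into finite word automata.
2. We describe the executions of a timed automaton at the first level of this hierarchy.
3. We translate $\Sigma_k$ formulas, and negations of $\Pi_k$ formulas, into its $k$th level.

### A. Constraints on flows

A *flow* over a finite set $\mathcal P$ of predicates is a map $[0,N)\to2^{\mathcal P}$ that is *finitely variable*, that is, has finitely many discontinuities. A *test* is a Boolean combination of predicates.

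Let $\alpha,\beta$ be tests, and let $C$ be a Boolean combination of comparisons of a distance with natural numbers. The term $\alpha\,\mathsf U_C\,\beta$ holds at $t$ if there is $t'\in(t,N)$ such that $t'-t$ satisfies $C$, $\beta$ holds at $t'$, and $\alpha$ holds on $(t,t')$. The term $\alpha\,\mathsf S_C\,\beta$ is its mirror image, with $t'\in[0,t)$. We omit $C$ when it is always true.

The *basic constraints* are $Z=\alpha\,\mathsf U_C\,\beta$ and $Z=\alpha\,\mathsf S_C\,\beta$ for a predicate $Z$, together with $\Box\beta$, which says that $\beta$ holds everywhere.

- $\mathcal E_1$ is the closure of the basic constraints under $\wedge$, $\vee$ and $\exists Z$. Quantified predicates are finitely variable.
- $\mathcal E_{k+1}$ is the closure, under the same operations, of $\mathcal E_k$ together with the constraints $Z=\{x:\theta\}$ for $\theta\in\mathcal E_k$. Such a constraint says that $Z$ holds at $t$ exactly when $\theta$ is true with the predicate $x$ interpreted as $\{t\}$.

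**Flows as words.** We use the stacking construction of Ouaknine, Rabinovich and Worrell [11], which reads the $N$ unit intervals in parallel. A *letter* is a pair $\ell=(p,o)$ of $N$-tuples of subsets of $\mathcal P$. A *grid* is a sequence $0=g_0<\dots<g_{m+1}=1$. A word $(p_0,o_0)\cdots(p_m,o_m)$ and a grid describe the flow with value $p_j[i]$ at $i+g_j$ and value $o_j[i]$ on $(i+g_j,i+g_{j+1})$. These points and open intervals are the *cells* of letter $j$. Every flow has such a description.

Changing the grid while keeping the word transforms the flow by a map $i+\tau\mapsto i+\lambda(\tau)$, where $\lambda$ is an increasing bijection of $[0,1)$. This map preserves order and all comparisons of distances with integers. Hence the truth of a constraint depends only on the word. A nondeterministic finite automaton (NFA) *recognizes* a constraint if the nonempty words it accepts are exactly those that satisfy it.

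For $\ell=(p,o)$, put $\ell^\circ=(o,o)$. Refining the grid of a given flow replaces each letter $\ell$ by a word in $\ell(\ell^\circ)^*$, and every such replacement comes from a refinement.

**Lemma 4.** *Each basic constraint is recognized by an NFA whose states have at most $4N$ bits. The terms $\alpha\,\mathsf U_C\,\beta$ and $\alpha\,\mathsf S_C\,\beta$ are constant on every cell.*

*Proof.* One state suffices for $\Box\beta$. For $\alpha\,\mathsf U_C\,\beta$, give each interval $J$ a *type* $(u,v)\in\{0,1\}^2$. The bit $u$ says that $\alpha$ holds throughout $J$. The bit $v$ says that $\beta$ holds at some point of $J$ and $\alpha$ holds at all earlier points of $J$. Types of adjacent intervals compose by
$$(u,v)(u',v')=(u\wedge u',\ v\vee(u\wedge v')).$$
The empty interval has type $(1,0)$. A point has type $(\alpha,\beta)$, and a nonempty open interval with constant label has type $(\alpha,\alpha\wedge\beta)$.

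Before letter $j$, the NFA stores the types of $[i,i+g_j)$ and $[i+g_j,i+1)$ for every $i<N$. Transitions enforce the composition law. The left types must be $(1,0)$ at the start and the right types must be $(1,0)$ at the end. All stored types are therefore correct on an accepting run.

Let $t=i+\tau$ with $g_j\le\tau<g_{j+1}$. Cut $(t,N)$ into the points $t+1,t+2,\dots$ and the open intervals that remain. The condition $C$ is constant on each piece. The type of each piece is a product of types available from letter $j$ and the states before and after it. It depends on $\tau$ only through whether $\tau=g_j$.

The term holds at $t$ exactly when some piece satisfying $C$ has $v=1$ and all earlier pieces have $u=1$. So it is constant on cells, and the transition can compare it with $Z$ on the $2N$ cells of the letter. For $\mathsf S_C$, use the mirrored types. ∎

Building $Z=\{x:\theta\}$ from projections and complements would cost two exponentials. A forward and backward subset construction, as in a bimachine [13], costs only one.

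**Lemma 5.** *There is an absolute constant $c$ such that every $\theta\in\mathcal E_k$ of length $n$ is recognized by an NFA whose states have at most $b=\exp_{k-1}(cnN)$ bits. Given $\theta$ and $N$, its initial states, final states and transitions can be decided in space $b^{O(1)}$. Moreover, $\{x:\theta\}$ is finitely variable on every flow.*

*Proof.* We use induction on the constraint, starting from Lemma 4. Conjunction and disjunction are handled by product and disjoint union.

For $\exists Z\,\theta$, keep the states of the NFA for $\theta$. Allow a transition from $q$ to $q'$ on $\ell$ if that NFA has a path from $q$ to $q'$ on a word that agrees, except on $Z$, with a word in $\ell(\ell^\circ)^*$. This is correct because every finitely variable choice of $Z$ is described on some refinement of the grid.

Now consider $Z=\{x:\theta\}$. Let $\mathcal N$ recognize $\theta$, and let $\ell_0\cdots\ell_m$ be the input with $x$ erased. Let $R_j$ be the set of states that $\mathcal N$ can reach on $\ell_0\cdots\ell_{j-1}$. Let $K_j$ be the set of states from which it accepts $\ell_j\cdots\ell_m$. The new NFA stores $(R_j,K_j)$ and checks that:

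- $R_0$ is the set of initial states and $K_{m+1}$ is the set of final states;
- $R_{j+1}$ is the set of $\ell_j$-successors of $R_j$;
- $K_j$ is the set of $\ell_j$-predecessors of $K_{j+1}$.

These conditions determine the sets. Write $\ell[x,i]$ for $\ell$ with $x$ added to $p[i]$. Then $\theta$ holds with $x=\{i+g_j\}$ exactly when $\mathcal N$ has a path from $R_j$ to $K_{j+1}$ on $\ell_j[x,i]$. For any $t\in(i+g_j,i+g_{j+1})$, it holds with $x=\{t\}$ exactly when there is such a path on $\ell_j\cdot\ell_j^\circ[x,i]$. Thus $\{x:\theta\}$ is constant on cells, and each transition can compare it with $Z$.

The state lengths at successive levels are bounded by $b_1=5nN$ and $b_{j+1}=3n2^{b_j}$. Since $3b_{j+1}\le2^{3b_j}$, we get $b_k\le\exp_{k-1}(15nN)$.

The NFAs are never written down. Queries about them are answered by recursion on the constraint. Each call either evaluates the conditions of Lemma 4, or enumerates a constant number of states and letters, or solves reachability in a graph with at most $2^b$ vertices by Savitch's algorithm. Letters have at most $2nN$ bits and the recursion has depth at most $n$. The total space is $b^{O(1)}$. ∎

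A *temporal term* is built from predicates by Boolean operations, $\mathsf U_C$ and $\mathsf S_C$. For a temporal term $\gamma$, the condition $\Box\gamma$ has an $\mathcal E_1$ definition of polynomial size: introduce a predicate for each subterm, as Lemma 4 permits. The same applies to "$\gamma$ holds somewhere", which is $\Box(\gamma\vee\top\mathsf U\gamma\vee\top\mathsf S\gamma)$. We write $\mathrm{Sing}(x)$ for the conjunction of "$x$ holds somewhere" and $\Box\neg(x\wedge\top\mathsf Ux)$.

### B. Translating timed automata

We encode executions essentially as in [6]. There is a predicate for each location, and there are predicates $e^-$ and $e^+$ for each edge $e$. An edge taken at time $t$ is recorded as $e^-$ if $t$ belongs to the interval it enters, and as $e^+$ if $t$ belongs to the interval it leaves. For example, an intermediate location occupied only at time $t$ gives one predicate of each kind at $t$. No predicate holds after the execution ends.

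**Lemma 6.** *The encodings of the accepting executions of $\mathcal A$ within $[0,N)$ are defined by a constraint $\mathrm{Exec}\in\mathcal E_1$. It is independent of $N$ and has size polynomial in $|\mathcal A|$.*

*Proof.* Put $\gamma^\to=\gamma\,\mathsf U\top$ and $\gamma^\leftarrow=\gamma\,\mathsf S\top$. These say that $\gamma$ holds just after and just before the present. Put $\mathit{zero}=\neg(\top\mathsf S\top)$, and let $\mathit{live}$ be the disjunction of the location predicates.

Let $\psi$ constrain a clock $y$. Let the test $r$ say that a currently recorded edge resets $y$, and let $r^-$ say this of an edge recorded as $e^-$. Define
$$\mathrm{before}(\psi)=(\mathit{zero}\wedge\psi(0))\vee\big((\neg r)\,\mathsf S_\psi\,(r\vee\mathit{zero})\big),$$
$$\mathrm{now}(\psi)=(r^-\wedge\psi(0))\vee(\neg r^-\wedge\mathrm{before}(\psi)).$$
The first term evaluates $\psi$ before all resets at the present time. The second evaluates it in the present location. Extend both to conjunctions of clock constraints. Exec requires the following at every time.

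1. At most one location, one predicate $e^-$ and one predicate $e^+$ hold. No edge predicate holds just after the present.
2. $\mathit{zero}$ implies an initial location, and $\top\mathsf U\,\mathit{live}$ implies $\mathit{live}$.
3. For an edge $e$ from $v$ to $v'$ with guard $\psi$, the predicate $e^-$ implies $v^\leftarrow\wedge v'\wedge\mathrm{before}(\psi)$, and $e^+$ implies $v\wedge(v')^\to\wedge\mathrm{now}(\psi)$.
4. A location $v$ implies $\mathit{zero}\vee v^\leftarrow\vee\bigvee_e e^-$, and $v^\to$ implies $v\vee\bigvee_e e^+$.
5. A location with invariant $\psi$ implies $\mathrm{now}(\psi)$.

It also requires a time at which a final location holds, no $e^+$ holds, and after which no edge predicate holds.

Encodings of accepting executions satisfy these conditions. Conversely, take a flow that satisfies them. By 1 and finite variability, edges are recorded at finitely many times. By 2, the live times form a nonempty initial segment. Cut this segment just before each $e^-$ and just after each $e^+$. The pieces are nonempty intervals, and by 4 the location is constant on each. Conditions 3 and 5 give the sources, targets, guards and invariants. The last requirement makes the last location final. ∎

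Each path variable $\pi$ gets its own copy $\mathcal P_\pi$ of the predicates and its own constraint $\mathrm{Exec}_\pi$. A temporal term $\mathrm{Br}_{\pi,\dagger}$ says that $\pi$ branches from $\dagger$ at the present time. It requires that $\dagger$ is live, that the two copies agree at all earlier times, and that they agree now except possibly on the predicates $e^+$. For an outermost quantifier it is $\mathit{zero}$.

### C. The decision procedure

The position of a subformula in a sentence determines the variables in scope and $\dagger$. In the next lemma, the predicates of these variables are assumed to encode accepting executions.

**Lemma 7.** *The following constraints can be computed in time polynomial in $|\mathcal A|+|\varphi|+k$, independently of $N$.*

1. *For $\varphi\in\Sigma_k$, a constraint $\mathrm{Pos}_\varphi(x)\in\mathcal E_k$ that is true with $x=\{t\}$ exactly when $\varphi$ holds at $t$.*
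2. *For $\varphi\in\Pi_k$, a constraint $\mathrm{Neg}_\varphi(x)\in\mathcal E_k$ that is true with $x=\{t\}$ exactly when $\varphi$ fails at $t$.*
3. *For $\varphi\in\Theta_k$, a constraint $\mathrm{Def}_\varphi(Z)\in\mathcal E_{k+1}$ saying that $Z$ is the set of times at which $\varphi$ holds. This set is finitely variable.*

*Proof.* We use simultaneous induction on the derivation of membership in the classes.

*Part 3.* A literal is a disjunction of location predicates. For $\varphi=\varphi_1U_I\varphi_2$ with $\varphi_1,\varphi_2\in\Theta_k$, take
$$\exists Z_1\exists Z_2\big(\mathrm{Def}_{\varphi_1}(Z_1)\wedge\mathrm{Def}_{\varphi_2}(Z_2)\wedge\Box(Z\leftrightarrow Z_1\mathsf U_IZ_2)\big).$$
For $\wedge$, $\vee$, $F_I$ and $G_I$, use the terms $Z_1\wedge Z_2$, $Z_1\vee Z_2$, $\top\mathsf U_IZ_1$ and $\neg(\top\mathsf U_I\neg Z_1)$ in the same way. For $\varphi\in\Sigma_k$, take $Z=\{x:\mathrm{Pos}_\varphi(x)\}$. For $\varphi\in\Pi_k$, take $\exists Z'(Z'=\{x:\mathrm{Neg}_\varphi(x)\}\wedge\Box(Z\leftrightarrow\neg Z'))$. Finite variability follows from Lemmas 4 and 5.

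*Part 1.* For $\varphi\in\Theta_{k-1}$, take $\exists Z(\mathrm{Def}_\varphi(Z)\wedge\Box(x\to Z))$. Conjunction and disjunction are translated directly. For $\exists\pi\,\psi$, take
$$\exists\mathcal P_\pi\big(\mathrm{Exec}_\pi\wedge\Box(x\to\mathrm{Br}_{\pi,\dagger})\wedge\mathrm{Pos}_\psi(x)\big).$$
For $\varphi_1U_I\varphi_2$ with $\varphi_1\in\Theta_{k-1}$, take
$$\exists Z\exists x'\big(\mathrm{Def}_{\varphi_1}(Z)\wedge\mathrm{Sing}(x')\wedge\Box(x\to Z\,\mathsf U_I\,x')\wedge\mathrm{Pos}_{\varphi_2}(x')\big).$$
For $F_I$, drop the first conjunct and replace $Z$ by $\top$.

*Part 2.* Use $\neg Z$ in the base case and exchange $\wedge$ with $\vee$. Translate $\forall\pi$ and $G_I$ by the clauses for $\exists\pi$ and $F_I$, with Neg in place of Pos. ∎

**Corollary 8.** *There is a polynomial $q$ such that, for $\varphi$ of depth $k$, the relation $\mathcal A\models^N\varphi$ is decidable in space polynomial in $\exp_{k-1}\big(q(|\mathcal A|+|\varphi|)\cdot N\big)$.*

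*Proof.* A sentence of depth $k$ is a positive Boolean combination of sentences that begin with a quantifier. Each such $\psi$ lies in $\Sigma_k\cup\Pi_k$. Form $\exists x(\Box(x\leftrightarrow\mathit{zero})\wedge\mathrm{Pos}_\psi(x))$, or its analogue with Neg. This constraint has no free predicates, so it suffices to run its NFA from Lemma 5 on any one-letter word. ∎

Corollary 8 gives all upper bounds in Theorem 1. Since the argument of $\exp_{k-1}$ is linear in $N$, it also gives the "only if" direction of Theorem 3.

## V. Lower bounds

We encode computations with nested counters, following Stockmeyer [15] and Sistla, Vardi and Wolper [14]. To gain an exponential from the horizon, we place the digits of the innermost counter one time unit apart. Further executions read these digits with two clocks, in the spirit of the lower bound for language inclusion in [11].

### A. An automaton and a synchronous semantics

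Let $P$ be a finite set of propositions containing $A,B,a,b$ and $\mathit{end}$. The automaton $\mathcal U_P$ has clocks $z,c_a,c_b$ and the following locations and edges.

- The initial location is labelled $\{\#\}$, and a location $\mathit{idle}$ is labelled $\emptyset$.
- Each $\sigma\subseteq P$ is a location labelled $\sigma\cup\{\#\}$. It is final if $\mathit{end}\in\sigma$.
- Every location except $\mathit{idle}$ has invariant $z=0$. Unless it is final, it has an edge to $\mathit{idle}$ with no guard or reset.
- There is an edge from $\mathit{idle}$ to each $\sigma$, which resets $z$. It requires $c_a=1$ if $a\in\sigma$, and $c_a<1\vee c_a>1$ otherwise. It resets $c_a$ if $\sigma$ contains $A$ or $a$. It treats $c_b$, $B$ and $b$ likewise.

An accepting execution thus consists of instantaneous *events*, marked by $\#$, at times $0=\tau_0<\dots<\tau_n$. Only the last event carries $\mathit{end}$. The clocks determine $a$ and $b$, and the other labels at *positions* $1,\dots,n$ are arbitrary.

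A *synchronous formula* has one free variable $\pi$, untimed modalities and unrestricted negation. Its modalities range over the positions of $\pi$. Its quantifiers range over the branches that have the same event times as $\pi$. Propositions without a subscript refer to $\pi$. We write $\bot$ for $\mathit{end}\wedge\neg\mathit{end}$, $\top$ for its dual, $X\psi$ for $\bot\,U\psi$, and $\hat G\psi$ for $\psi\wedge G\psi$.

Negation is classical in this semantics. A negation normal form exists, since $\neg(\psi\,U\chi)$ is equivalent to $G\neg\chi\vee(\neg\chi\,U(\neg\psi\wedge\neg\chi))$.

**Lemma 9.** *Every synchronous formula $\psi$ in negation normal form has an HCMTL\* translation $\psi'$ that agrees with it at position 0 of every accepting execution of $\mathcal U_P$ within $[0,N)$. The translation uses untimed modalities and preserves the types and nesting of quantifiers. Its size is $O(2^g|\psi|)$, where $g$ is the nesting depth of $G$.*

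*Proof.* Keep literals and Boolean connectives, treat $F\chi$ as $\top\,U\chi$, and put
$$(\psi\,U\chi)'=(\neg\#\vee\psi')\,U\,(\#\wedge\chi'),\qquad (G\psi)'=\mathit{end}\vee\big((\neg\#\vee\psi')\,U\,(\mathit{end}\wedge\psi')\big),$$
$$(\exists\eta\,\psi)'=\exists\eta\,(\mathrm{Sync}\wedge\psi'),\qquad(\forall\eta\,\psi)'=\forall\eta\,(\mathrm{Async}\vee\psi'),$$
where
$$\mathrm{Sync}=\mathit{end}\vee\Big(\big((\#\wedge\#_\eta)\vee(\neg\#\wedge\neg\#_\eta)\big)\,U\,(\mathit{end}\wedge\mathit{end}_\eta)\Big),$$
$$\mathrm{Async}=F\bigvee_{p\in\{\#,\mathit{end}\}}\big((p\wedge\neg p_\eta)\vee(\neg p\wedge p_\eta)\big).$$
Suppose $\eta$ branches at an event from an execution that has the same event times as $\pi$. Then Sync holds exactly when $\eta$ also has these event times, and in that case Async fails. Otherwise, one of $\pi,\eta$ ends first, or they end together and differ on $\#$ earlier. Either discrepancy occurs while both are live, so Async holds.

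Structural induction now shows that $\psi$ and $\psi'$ agree at every event, whenever all executions in scope have the same event times. ∎

### B. Tables

Fix $k\ge1$, a constant $d\ge1$, and a deterministic one-tape machine $M$. The machine works on a tape of given length, whose ends it can detect. Configurations are words in which the state is attached to the scanned symbol. Each symbol of the next configuration is given by a local rule on at most three adjacent symbols. Halting configurations repeat.

We divide the positions $1,\dots,n$ of $\pi$ into consecutive *rows*. The propositions $\mathit{bol}$ and $\mathit{eol}$ mark the beginning and end of each row, and $\mathit{top}$ marks the whole first row.

For $1\le j\le k$, the top row is partitioned into intervals called *$j$-blocks*, whose first positions carry $L_j$. For $j\ge2$, a $j$-block is a union of $(j-1)$-blocks, called its *children*. The children of a 1-block are single positions, called *0-blocks*. There are two layouts, each with a parameter $h\ge1$.

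- **Flat.** There is one row. Each 1-block consists of $h$ positions, which are its children.
- **Stacked.** There are $h+1$ rows of a common length $m$, and $\tau_{u+m}=\tau_u+1$ for $1\le u\le n-m$. Each 1-block is a single top position $u$. Its children are $u+m,\dots,u+hm$.

For $0\le j<k$, each $j$-block stores a pair of *values* at its first position, using propositions reserved for level $j$. The values are digits in base $2^d$ if $j<k-1$, and configuration symbols if $j=k-1$.

For a block $x$ of level at least 1, let $\mathrm{cur}(x)$ and $\mathrm{nxt}(x)$ be the words formed by the first and second values of its children. Below level $k$ we read them as numbers, least significant digit first, and call $\mathrm{cur}(x)$ the *address* of $x$.

Such a layout is a *table for the input $w$* if the following conditions hold.

- **(C$_j$), for $1\le j<k$.** For each $j$-block $x$, $\mathrm{nxt}(x)$ is $\mathrm{cur}(x)+1$, with wrap-around to 0. The address of a first child is 0. The address of $x$ is maximal exactly when $x$ is a last child.
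- **(C$_k$).** For each $k$-block $x$, $\mathrm{nxt}(x)$ follows from $\mathrm{cur}(x)$ by the local rule. In the first $k$-block, cur is the initial configuration on $w$. In the last, it contains an accepting state.
- **(S$_j$), for $1\le j\le k$.** Consecutive $j$-blocks $x,y$ satisfy $\mathrm{cur}(y)=\mathrm{nxt}(x)$.

Put $s_1=h$ and $s_{j+1}=2^{ds_j}$. In particular, $s_k\ge\exp_{k-1}(h)$.

**Lemma 10.** *If a layout satisfies (C$_i$) and (S$_i$) for all $i<j$, then every $j$-block has $s_j$ children. For $j\ge2$, their addresses are $0,\dots,s_j-1$, in order. A table for $w$ with parameter $h$ exists exactly when $M$ accepts $w$ on $s_k$ cells.*

*Proof.* The case $j=1$ is part of the layout. If $j$-blocks have $s_j$ children, their addresses have $s_j$ digits. By (C$_j$) and (S$_j$), the addresses within a parent start at 0, increase by one, and stop exactly at $2^{ds_j}-1$. This proves the first two claims.

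The conditions at level $k$ then describe an accepting computation on $s_k$ cells. Conversely, any such computation can be supplied with these addresses. ∎

A flat table can be timed within $(0,1)$. A stacked table can be timed within $(0,h+1)$, with its top row in $(0,1)$, by setting $\tau_u=(u-\frac12)/m$.

### C. Defining tables

**Probes.** We call a quantified execution $\eta$ other than $\pi$ a *probe*. At position $t$ it *marks* $(x,y)$ if $x$ and $y$ are the sets of positions after $t$ where it carries $A$ and $B$, respectively. The definition of $\mathcal U_P$ gives two facts.

- **(P1)** At any position, and whichever execution is branched from, every pair of sets of later positions is marked by some probe.
- **(P2)** If $x=\{u\}$, then after $u$ the probe carries $a$ at the times $\tau_u+1,\tau_u+2,\dots$, for as long as these are event times, and nowhere else. The same holds for $y$ and $b$.

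Every long-distance comparison will use one of two schemes:
$$\mathrm{Each}^\forall=\forall\eta\,(\mathit{fit}\to\mathit{ok}),\qquad
\mathrm{Each}^\exists=\hat G\big(X\mathit{src}\to\exists\eta\,(XA_\eta\wedge\mathit{fit}\wedge\mathit{ok})\big).$$
We apply them at a position $t$ in the following situation.

- There is a family of disjoint intervals after $t$, the *sources*. Each has one *partner* interval to its right.
- After $t$, the quantifier-free formula $\mathit{src}$ holds exactly at the first positions of sources.
- At each $t'\ge t$, $\mathit{fit}$ holds exactly when $\eta$ marks a source lying after $t'$ and its partner. In that case, $\mathit{ok}$ expresses a given relation between the two.

By (P1), both schemes then say that every source is related to its partner. In the second scheme, $XA_\eta$ selects the source that starts at the next position.

**Lemma 11.** *Consider either flat tables for $w$ with $k\ge1$ and a given $h$, or stacked tables for $w$ with $k\ge2$ and arbitrary $h$. In each case there are synchronous formulas $T^\exists$ and $T^\forall$ in negation normal form, each true exactly when $\pi$ is such a table, with these properties.*

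1. *$T^\exists$ has only existential quantifiers, nested at most $k-1$ deep.*
2. *$T^\forall$ has no quantifier under a modality. Along each branch of its syntax tree, the quantifiers form a prefix of $\forall\exists\forall\cdots$ of length at most $k-1$.*
3. *Their translations by Lemma 9 can be computed in time $2^{O(k)}\mathrm{poly}(|w|+h)$ in the flat case and $2^{O(k)}\mathrm{poly}(|w|)$ in the stacked case.*

*Proof.* We use Kamp's theorem in the following form [8], [10]. Every property of the finite suffix after the current position that is first-order definable from order and unary predicates is expressible with Boolean connectives and strict until. We apply it only to finitely many fixed sentences, depending on $M$ and $d$, and then substitute atoms for their predicates.

Both formulas are conjunctions, built with $\mathrm{Each}^\exists$ and $\mathrm{Each}^\forall$ respectively. We treat the layout first and then the levels in increasing order. Each conjunct need only be correct when the earlier conditions hold.

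*First-order conditions.* The division into rows and blocks and the presence of unique values are first-order, with one sentence per level. So is (C$_j$) for $j\ge2$, and for $j=1$ in the flat layout, apart from the dependence on $w$. Indeed, a digit receives a carry exactly when all earlier digits in its block are maximal, and the rule of $M$ is local. We spell out $w$ with $O(|w|)$ nested operators $X_\lambda\psi=\neg\lambda\,U(\lambda\wedge\psi)$, where $\lambda$ identifies the first positions of $(k-1)$-blocks.

For $1\le j<k$ we also construct a formula $\mathrm{Eq}_j(\eta)$. Whenever $\eta$ marks two $j$-blocks, the first to the left of the second, it says that their addresses are equal.

*Level 1, flat layout.* The length of 1-blocks and (S$_1$) are expressed with the operators $X^i$ for $i\le h$. For $\mathrm{Eq}_1(\eta)$, take the conjunction of
$$F(A_\eta\wedge L_1\wedge X^ip)\leftrightarrow F(B_\eta\wedge L_1\wedge X^ip)$$
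over all $i<h$ and all propositions $p$ for first values of level 0.

*Level 1, stacked layout.* Take the singletons $\{u\}$ with $1\le u<n$ as sources, and $\{u+1\}$ as the partner of $\{u\}$. Here $\mathit{src}=\neg\mathit{end}$, and $\mathit{fit}$ is first-order. For $u$ outside the last row, $\mathit{ok}$ requires the following.

- There is a first $a_\eta$-position $u'$ after $u$, and it lies in the next row.
- If $u$ begins its row, so does $u'$. If $u$ ends its row, so does $u'$.
- If $u$ does not end its row, the first $b_\eta$-position after $u+1$ is $u'+1$.

By (P2), these conditions say that translation by one time unit maps each row into the next, preserving first, last and consecutive positions. It therefore maps each row onto the next. This is exactly the timing required by the stacked layout.

In that layout, the children of a top position $u$ are precisely the $a_\eta$-positions after it. Hence (C$_1$) is a further first-order requirement in $\mathit{ok}$. For (S$_1$), when $u$ and $u+1$ are both in the top row, require that the second value at each $a_\eta$-position after $u$ equals the first value at the next position.

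Let $\mathrm{Eq}_1(\eta)$ say that each $a_\eta$-position outside the top row has the same first value as the next $b_\eta$-position. If $\eta$ marks top positions $u<v$, then $u+im<v+im<u+(i+1)m$. So this formula compares corresponding digits.

*Higher levels.* Suppose that $\mathrm{Eq}_j$ has been constructed, with $j<k$, and that the conditions up to level $j$ hold. By Lemma 10, each $(j+1)$-block has exactly one child with each address.

To express (S$_{j+1}$), take as sources the $j$-blocks outside the last $(j+1)$-block, so that $\mathit{src}=L_j\wedge FL_{j+1}$. The partner of a source is the block with the same address in the next $(j+1)$-block. The formula $\mathit{fit}$ says that $\eta$ marks two $j$-blocks in consecutive $(j+1)$-blocks, and that $\mathrm{Eq}_j(\eta)$ holds. The formula $\mathit{ok}$ equates the second value of the source with the first value of its partner.

If $j+1<k$, we define $\mathrm{Eq}_{j+1}(\eta)$ with a new probe $\eta'$. Suppose $\eta$ marks $(x,y)$. The sources are the children of $x$, so that $\mathit{src}=L_j\wedge A_\eta$. Their partners are the children of $y$ with the same addresses. The formula $\mathit{fit}$ says that $\eta'$ marks two $j$-blocks, covered by $A_\eta$ and $B_\eta$ respectively, and that $\mathrm{Eq}_j(\eta')$ holds. The formula $\mathit{ok}$ equates their first values.

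In both uses, everything except $\mathrm{Eq}_j$ is a first-order property of the suffix after the branching position.

*Quantifiers and size.* $\mathrm{Eq}_j$ has $j-1$ nested quantifiers, and the formula for (S$_{j+1}$) has $j\le k-1$. The level-1 checks in the stacked layout have one, which is why that case needs $k\ge2$. The formula $\mathit{fit}$ occurs positively in $\mathrm{Each}^\exists$ and negatively in $\mathrm{Each}^\forall$. This gives properties 1 and 2.

Each level multiplies the size by at most a constant. The only chains of operators whose length depends on $w$ or $h$ consist of $X_\lambda$ and $X=X_\top$. Negation passes through them without duplication, by $\neg X_\lambda\psi\equiv G\neg\lambda\vee X_\lambda\neg\psi$. The nesting depth of $G$ is $O(k)$, so property 3 follows. The same bounds hold for the negation normal form of $\neg T^\exists$. ∎

### D. The reductions

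Let $M$ decide a language $\mathcal L$, rejecting if it runs out of tape, and take $d=1$. Let $P$ contain the propositions used above. Consider $\mathcal U_P$ and the sentence $\exists\pi\,(T^\exists)'$, whose depth is at most $k$. By Lemmas 9–11, it holds exactly when a table for $w$ fits within the horizon. Every table certifies $w\in\mathcal L$, so it remains to choose parameters that provide enough tape. Below, $q$ is a polynomial with $q(n)>n$.

- If $M$ uses space $\exp_{k-1}(q(|w|))$, take the flat layout with $h=q(|w|)$ and any fixed $N\ge1$. This gives $(k-1)$-EXPSPACE-hardness for $k\ge1$.
- If $M$ uses space $\exp_k(q(|w|))$ and $k\ge2$, take the stacked layout and $N=2^{q(|w|)}+1$. Tables with $h=N-1$ fit. This gives $k$-EXPSPACE-hardness for binary $N$.
- If $M$ uses space $\exp_{e(|w|)}(1)$, with $e$ elementary and $e(n)\ge n$, take the flat layout with $h=1$, $k=e(|w|)+1$ and any fixed $N\ge1$. The automaton has size $2^{O(k)}$, so the reduction is elementary. This gives TOWER-hardness.

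*Proof of Theorem 2.* For fixed $k$, choose a fixed complete language $\mathcal L$. The automaton is then fixed, and the reductions above give (a).

For (b), use $\forall\pi\,(\neg T^\exists)'$ and the closure of the classes under complement.

For (c), use $\exists\pi\,(T^\forall)'$. All its quantifiers are evaluated at time 0, where all executions of $\mathcal U_P$ agree. They therefore range over one nonempty set, and the classical prenex rules apply. Extracting the quantifiers level by level gives at most $k$ blocks. ∎

One case of Theorem 1 remains. At depth one we cannot use probes to align the rows. We use instead the doubling and halving device of Bouyer, Markey, Ouaknine and Worrell [2].

**Lemma 12.** *For binary $N$, bounded-time verification at depth one is EXPSPACE-hard.*

*Proof.* Given an exponential-space machine $M$ and an input $w$, choose $H=2^{\mathrm{poly}(|w|)}$ so that $M$ decides $w$ within $H-1$ cells and $2^H$ steps. Let $N=3H+2$. In this proof, row $r$ consists of the events in $[r,r+1)$, and $n_r$ is their number.

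We use a sentence $\exists\pi\,\chi$ with $\chi$ quantifier-free, and first read its modalities over events. Write $F_{=1}$ and $U_{=1}$ for modalities with interval $[1,1]$. The first conjuncts of $\chi$ are:

1. $\neg\mathit{bol}\,U_{=1}\mathit{bol}$ and $G_{[1,3H+1)}\big(\mathit{bol}\to(\neg\mathit{bol}\,U_{=1}\mathit{bol})\big)$.
2. A proposition $\mathit{even}$ alternates from position 1 onwards, and holds wherever $\mathit{bol}$ does.
3. $G_{[1,H+1)}F_{=1}\mathit{even}$, $G_{[H+1,2H+1)}F_{=1}\top$ and $G_{[2H+1,3H+1)}(\mathit{even}\to F_{=1}\top)$.
4. $F_{[3H+1,3H+1]}X\mathit{end}$.

By 1, $\mathit{bol}$ marks exactly the integer times in $[1,3H+1]$. By 2, each of the rows $1,\dots,3H$ has a positive even number of events, half of which carry $\mathit{even}$. By 3 and 4,
$$2^{H+1}\le n_{H+1}\le\dots\le n_{2H+1}\le2^Hn_{3H+1}=2^{H+1}.$$
So the rows $H+1,\dots,2H+1$ are exact translates of one another, with $2^{H+1}$ events each. The conjuncts can be met by starting with $n_1=2$ and spacing the events evenly in each row.

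Write successive configurations in the columns of this rectangle, with exactly one symbol per event. Its first and last rows hold end markers. The local rule $\delta$ is imposed by
$$G_{[H+1,2H)}\bigvee_{p,q,r}\Big(p\wedge F_{=1}\big(q\wedge F_{=1}r\wedge X(\mathit{bol}\vee\delta(p,q,r))\big)\Big).$$
The end markers and the initial column need $O(|w|+1)$ further conjuncts of the forms $G_Ip$ and $G_I(\mathit{bol}\to p)$. A last conjunct requires an accepting state somewhere in the rectangle. Then $\chi$ is satisfiable exactly when $M$ accepts $w$.

To pass to $\mathcal U_P$, translate $U_I$, $F_I$ and untimed $G$ as in Lemma 9, keeping the intervals. Translate each timed $G_I\psi$ as $G_I(\neg\#\vee\psi')$. These are evaluated at time 0 with $I\subseteq[0,3H+1)$, and conjunct 4 keeps the execution live throughout that interval. The translation is therefore correct. ∎

This completes the proof of Theorem 1.

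### E. Horizon sets

*Proof of Theorem 3.* One direction follows from Corollary 8. For the other, let $N\in S$ be decidable in space $\exp_{k-1}(cN)$, with $c$ a positive integer. Take $d=2c$, so that $s_k\ge\exp_{k-1}(c(h+1))$ for all $h\ge1$.

Let $M$, started on $s_k$ blank cells, recover $h$ by taking logarithms and then decide whether $h+1\in S$. This needs $O(s_k)$ space, and a larger tape alphabet absorbs the constant. Let $T^\exists$ define the stacked tables for the empty input, and put
$$\varphi=\exists\pi\Big((T^\exists)'\wedge F_{(0,1)}\mathit{eol}_\pi\wedge\forall\eta\,F\big(\mathit{end}_\pi\wedge G_{[1,\infty)}\bot\big)\Big).$$
Its depth is at most $k$, since $k\ge2$. The quantifier $\forall\eta$ has no effect here, but is needed in Section VI.

The second conjunct places the top row in $(0,1)$, so the table ends at a time $t\in(h,h+1)$. The horizon requires $t<N$, and the third conjunct says $t+1\ge N$. Together these are equivalent to $h=N-1$. By Lemma 10, the horizon set of $(\mathcal U_P,\varphi)$ is $S\setminus\{1\}$. If $1\in S$, add the disjunct $\forall\pi\,G_{[1,\infty)}\bot$, which holds exactly when $N=1$.

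Finally, by padding there is a $k$-EXPSPACE-complete language $\mathcal L\subseteq\{0,1\}^*$ decidable in space $\exp_k(|w|)$. Let $S$ consist of the numbers with binary expansion $1w$ for $w\in\mathcal L$. A number $N$ with expansion $1w$ is at least $2^{|w|}$, so $S$ is decidable in space $\exp_{k-1}(O(N))$. ∎

## VI. Point-based semantics

### A. Automata and formulas

In the point-based semantics of [6], an automaton has one initial location and no invariants, and its edges carry the sets of propositions. An execution is a finite path whose edges are taken at strictly increasing times, called its *events*, subject to guards and resets as before.

Both $p_\pi$ and $\neg p_\pi$ require an event of $\pi$ at the present time. Modalities range only over times at which some execution in scope has an event. Branching from $\dagger$ at $t$ requires that $t$ is at most the time of its last event, taken to be 0 if there is none. A branch takes the same edges at the same times up to and including $t$, and any further edges after $t$.

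### B. Transferring the bounds

**Theorem 13.** *Theorem 1, Theorem 2 with restriction (a), and Theorem 3 also hold in the point-based semantics. Two clocks suffice for the lower bounds.*

*Proof.* *Upper bounds.* Use one predicate for each edge. Let $\mathit{ev}$ be their disjunction, and let $\mathit{in}_v$ be the disjunction of those with target $v$. The constraint Exec now says:

- At most one edge holds at a time, and $(\neg\mathit{ev})^\to$ holds everywhere.
- An edge with source $v$ and guard $\psi$ implies $\mathrm{before}(\psi)$. It also implies $(\neg\mathit{ev})\,\mathsf S\,\mathit{in}_v$, unless $v$ is initial and there is no earlier event.
- The last event enters a final location, or there is no event and the initial location is final.

This is again an $\mathcal E_1$ constraint of polynomial size. The term $\mathrm{Br}_{\pi,\dagger}$ requires $\mathit{zero}\vee\mathit{ev}_\dagger\vee\top\mathsf U\,\mathit{ev}_\dagger$, and agreement of the two copies now and at all earlier times.

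Let $D$ be the disjunction of the tests $\mathit{ev}_\pi$ over the variables in scope. In the clauses of Lemma 7 for modalities, replace each $\alpha\,\mathsf U_I\,\beta$ by $(D\to\alpha)\,\mathsf U_I\,(D\wedge\beta)$. The rest of that proof, and Corollary 8, are unchanged.

*Lower bounds.* Replace $\mathcal U_P$ by an automaton with locations $v_0,v_1,v_2$ and clocks $c_a,c_b$, where $v_0$ is initial and $v_2$ is final. An edge from $v_0$ to $v_1$ has label $\emptyset$ and guard $c_a=0$. For each $\sigma\subseteq P$, an edge labelled $\sigma$ leaves $v_1$, with the guards and resets on $c_a,c_b$ from Section V-A. It enters $v_2$ if $\mathit{end}\in\sigma$, and $v_1$ otherwise. The event sequences are the same as before, and so is the synchronous semantics.

For formulas with only existential quantifiers, Lemma 9 has a simpler counterpart. Keep the modalities, write $\mathit{ev}_\eta$ for $\mathit{end}_\eta\vee\neg\mathit{end}_\eta$, and put
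$$(\exists\eta\,\psi)'=\exists\eta\,\big(G(\mathit{ev}_\pi\wedge\mathit{ev}_\eta)\wedge\psi'\big).$$
If the executions already in scope have the event times of $\pi$, the added conjunct says exactly that $\eta$ has them too. Correctness follows by induction. Thus all reductions that use $\exists\pi\,(T^\exists)'$ remain valid. The sentence of Lemma 12 is used directly, with its modalities read over events.

In the proof of Theorem 3, the third conjunct now says that no execution has an event at time $t+1$ or later. The automaton has an accepting execution ending at any given time in $(0,N)$, so this again means $t+1\ge N$. For the same reason, the extra disjunct still holds exactly when $N=1$. ∎

We do not claim restrictions (b) and (c) in this semantics. It has no literal saying that an execution lacks an event, so our formula Async does not carry over.

## VII. Related work

The logic, its two semantics and bounded-time decidability are due to Deka et al. [6]. We reuse their encoding of executions as flows and their representation of events by instantaneous locations. For rational time, they outline an upper bound by a tower whose height is linear in an alternation depth, without defining that depth or giving a matching lower bound. Ho, Zhou and Jones [9] had proved bounded-time decidability for point-based HyperMITL.

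Ouaknine, Rabinovich and Worrell [11] showed that over bounded time, MTL model checking is EXPSPACE-complete, language inclusion of timed automata is 2-EXPSPACE-complete, and the monadic logics of order and $+1$ are non-elementary. Their first two results are the precedents for depths one and two. Theorem 1 covers every depth and allows branching under metric modalities.

For untimed systems, complexity hierarchies for HyperLTL and HyperCTL\* appear in [4], [7], building on the results for quantified propositional temporal logic in [14]. Bozzelli, Maubert and Pinchinat [3] introduced a strong alternation depth that accounts for modalities. They proved tight bounds for HyperCTL\* with linear past, including lower bounds for existential fragments of the underlying quantified logic with past.

Our notion of depth follows that idea, and our bounds for fixed $N$ parallel the untimed ones. What is specific to real time here is the upper bound for dense time, the extra exponential that a binary horizon causes at every depth, and the characterization of horizon sets.

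## VIII. Conclusions and future work

In both semantics, bounded-time verification of HCMTL\* at depth $k$ is $k$-EXPSPACE-complete for a binary integer horizon, and one exponential cheaper for a unary or fixed one. The full problem is TOWER-complete. Taking the union over $k$ in Theorem 3 shows that the horizon sets of the full logic are exactly the sets decidable in elementary time.

**Open cases.** Our lower bound for depth one and binary $N$ uses singular intervals, so it does not settle alternation-free HyperMITL. We have not determined the exact complexity of the prenex and universal fragments in the point-based semantics, although our upper bounds apply to them. A characterization of the horizon sets of depth one also remains to be found.
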